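# ON HERMITE SERIES IDENTIFICATION OF HAMMERSTEIN SYSTEMS: OPTIMAL RATES WITHOUT MOMENT OR MIXING CONDITIONS ON THE DISTURBANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonlinearity of a Hammerstein system is recovered, up to scale and shift, when the input is i.i.d. and has a density. For stable systems with finite variance and smoothness of order $r$, Krzyżak, Sąsiadek and Kégl gave the rate $n^{-(2r-1)/(4r+2)}$ for the Hermite series estimate. We show that the same estimate has the rate $n^{-r/(2r+1)}$ and a normal limit at almost every input value. We then construct a Hermite algorithm that attains this rate for $r$-smooth nonlinearities, every input density and every stationary disturbance that does not anticipate the input. It needs no moment or mixing conditions. For square integrable nonlinearities stationarity can be dropped too. Let $\alpha_i$ be a known nonincreasing sequence, and let at least of order $\alpha_1+\dots+\alpha_n$ of the first $n$ disturbances lie in a fixed bounded interval. Identification under all such non-anticipating disturbances is possible if and only if $\sum\alpha_i^2=\infty$. The rate is then $(\sum_{i\le n}\alpha_i^2)^{-r/(2r+1)}$, and we prove that it is optimal for integer $r$.

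**Keywords:** Hammerstein system identification, Hermite series, optimal rate of convergence, arbitrary disturbances

## 1. INTRODUCTION

Block-oriented models describe a nonlinear dynamic plant through a few simple components. In the Hammerstein model a static nonlinearity feeds a linear filter, and the signal between them cannot be measured. For a white input, the regression of the output on the current input is an affine function of the nonlinearity. This led to identification by kernel estimates (Greblicki and Pawlak, 1986) and by orthogonal series (Greblicki, 1989), (Krzyżak, 1989). The theory is collected in (Greblicki and Pawlak, 2008), and strong rates and limit laws for recursive kernel algorithms are given in (Mu et al., 2017). This work concerns stable dynamics and noise of finite variance.

Hermite series are convenient when the input ranges over the whole line. For densities, their pointwise behaviour was studied in (Greblicki and Pawlak, 1985) and (Liebscher, 1990). Krzyżak, Sąsiadek and Kégl, cited below as KSK, applied them to Hammerstein systems. Let $f$ be the input density, $m$ the regression function and $g=mf$. Theorem 1 of KSK assumes stable dynamics, $EY^2<\infty$ and

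$$f,\ g,\ (x-d/dx)^rf,\ (x-d/dx)^rg\in L_2 \tag{1}$$

for an integer $r\ge1$. It bounds the error at almost every point by $O_P(n^{-(2r-1)/(4r+2)})$. The usual Cauchy–Schwarz bound on the truncation error gives at best the exponent $(2r-1)/(4r)$. Both exponents are below $r/(2r+1)$, which local methods attain under pointwise smoothness (Stone, 1980).

Weaker noise assumptions have been studied in related problems. Robust local smoothers tolerate heavy tails when the errors are independent (Tsybakov, 1986), mixing (Kong et al., 2010), or generated by a suitable linear process (Peng and Yao, 2004). A random design offsets long memory (Efromovich, 1999). Linear regression with a randomized input tolerates almost arbitrary noise of bounded power (Goldenshluger and Polyak, 1993), (Granichin, 2004). If the noise is fixed before a Gaussian design is drawn and only a fraction $\alpha$ of its entries is bounded, linear regression has effective sample size $n\alpha^2$ (d'Orsi et al., 2021). Parametric systems under attack are treated in (Kim and Lavaei, 2026).

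In this paper we strengthen the conclusion of the KSK theorem and weaken its hypotheses. Theorem 1 is a finite-sample bound for a new Hermite estimate of the increments of $m$. Its only assumption on the disturbance is that each input is independent of the earlier inputs and of the disturbances up to the present. The disturbance may thus be nonstationary, asymmetric, without moments, and chosen in response to past inputs and outputs. The bound depends on it through explicit averages that measure how often it is small. Theorem 2 gives the exact rate of the unmodified estimate under the hypotheses of KSK. Theorem 3 shows that, for integer $r$, no algorithm has better rates.

We borrow local polynomial fitting, bounded scores and the use of input randomness from the papers above. Localizing a kernel by raising it to a power is Jackson's classical device; other localized Hermite kernels appear in (Mhaskar, 2016). The additional idea is to smooth the saturated output. This estimates $H(m(x))$, where $H$ is a random increasing function that need not converge to anything. The same $H$ can be measured at a reference point and inverted, and the smoothing bias is proportional to its slope. We know of no earlier nonparametric rate for disturbances of this generality.

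## 2. HAMMERSTEIN SYSTEM

The input $X_n$ is real and i.i.d. with density $f$. The system is

$$W_n=\phi(X_n)+\xi_n,\qquad Y_n=\sum_{j\ge0}k_jW_{n-j},\qquad k_0\ne0, \tag{2}$$

where $\phi$ is a Borel function. In the *standard setting*, $\xi_n$ is i.i.d., centred and independent of the input, $EW_n^2<\infty$ and $\sum|k_j|<\infty$. This contains the setting of KSK, with their white noises read as mutually independent i.i.d. sequences.

Separating the current input, we write

$$Y_n=m(X_n)+\zeta_n,\qquad m=k_0\phi+\beta. \tag{3}$$

In the standard setting $\beta$ is chosen so that $E\zeta_n=0$, and then $m(x)=E\{Y_n|X_n=x\}$.

In general we keep only (3) and the following non-anticipation condition.

**(A)** For each $n\ge1$, $X_n$ is independent of $\mathcal F_{n-1}=\sigma(X_1,\dots,X_{n-1},\zeta_1,\dots,\zeta_n)$.

Condition (A) holds whenever the series in (2) converges almost surely and the process $\xi$ is independent of the input. It survives adding to $Y_n$ any function of past inputs and outputs. Some such condition is necessary, because a disturbance of the form $v(X_n)$ cannot be told apart from the nonlinearity.

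A constant can be moved between $m$ and $\zeta_n$, so we estimate

$$\Delta(x,x_0)=m(x)-m(x_0).$$

This suffices for identification. As in KSK, two known values $\phi(x_1)\neq\phi(x_2)$ fix the scale and shift:

$$\phi(x)=\phi(x_1)+(\phi(x_2)-\phi(x_1))\,\Delta(x,x_1)/\Delta(x_2,x_1).$$

Fix a sequence $1\ge\alpha_1\ge\alpha_2\ge\dots>0$ and put

$$A_n=\sum_{i=1}^n\alpha_i,\qquad \nu_n=\sum_{i=1}^n\alpha_i^2.$$

Rates will be stated under the following condition.

**(B)** $\displaystyle\liminf_{n\to\infty}\frac1{A_n}\sum_{i=1}^n\frac1{1+\zeta_i^2}>0$ almost surely.

It holds if eventually at least $cA_n$ of $\zeta_1,\dots,\zeta_n$ lie in a fixed bounded interval, whatever the others are. By the ergodic theorem, every strictly stationary disturbance satisfies (B) with $\alpha_i\equiv1$, since the limit is a conditional expectation of a positive variable.

Finally, fix an integer $p\ge0$ and let $0<r\le p+1$. We call $m$ *$r$-smooth at $x$* if some polynomial $P$ of degree at most $p$ satisfies $|m(y)-P(y)|\le C|y-x|^r$ in a neighbourhood of $x$. For $p\ge1$, limiters and quantizers have this property away from their break points.

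Condition (1), with derivatives in the sense of distributions, implies $r$-smoothness almost everywhere on $\{f>0\}$. Indeed,

$$(x-d/dx)^rv=(-1)^re^{x^2/2}\big(e^{-x^2/2}v\big)^{(r)}.$$

Hence $f$ and $g$ have versions whose derivatives of order $r-1$ are locally absolutely continuous. The version $m=g/f$ is then $r$ times differentiable at almost every point of $\{f>0\}$, and Taylor's formula applies.

## 3. IDENTIFICATION ALGORITHMS AND CONVERGENCE

Let $h_k$ be the orthonormal Hermite functions and $D_N(x,y)=\sum_{k=0}^Nh_k(x)h_k(y)$. The estimate of KSK is

$$m_n(x)=\frac{\sum_{i=1}^nY_iD_N(x,X_i)}{\sum_{i=1}^nD_N(x,X_i)}. \tag{4}$$

For the new algorithm take an integer $M\ge1$ and set $\lambda=\sqrt M$, $q=4p+6$ and $w_i=\alpha_i/A_n$. Define

$$K_x(y)=\left[\frac{D_M(x/\sqrt q,\,y/\sqrt q)}{D_M(x/\sqrt q,\,x/\sqrt q)}\right]^q,\qquad U_x(y)=\big(1,\lambda(y-x),\dots,\lambda^p(y-x)^p\big)^T,$$

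$$G_n(x)=\lambda\sum_{i=1}^nw_iK_x(X_i)U_x(X_i)U_x(X_i)^T,$$

$$v_n(x,\theta)=\lambda\sum_{i=1}^nw_iK_x(X_i)U_x(X_i)\arctan(Y_i+\theta).$$

Let $T_n(x,\theta)$ be the first coordinate of $G_n(x)^{-1}v_n(x,\theta)$. The estimate $\Delta_n(x,x_0)$ is the solution $\theta$ of

$$T_n(x_0,\theta)=T_n(x,0) \tag{5}$$

with the smallest modulus, the positive one in case of a tie. We put $\Delta_n=0$ if a matrix is singular or there is no solution.

For $j\le2p$, the function $K_x(y)(y-x)^j$ is $e^{-y^2/2}$ times a polynomial of degree at most $N=qM+2p$. Therefore the whole function $x\mapsto T_n(x,0)$ is determined by the $2(N+1)$ empirical Hermite coefficients

$$\sum_iw_ih_k(X_i),\qquad \sum_iw_i\arctan(Y_i)h_k(X_i),\qquad 0\le k\le N.$$

The left side of (5) is a single calibration curve, common to all $x$.

The disturbance enters the error bound through the random quantities

$$\eta_n=\sum_{i=1}^n\frac{w_i}{1+\zeta_i^2},\qquad \kappa_n=\min\Big\{1,\frac{A_n\eta_n}{\nu_n}\Big\},\qquad \tau_n=\begin{cases}1,&Em^2(X)<\infty,\\ 1/\eta_n,&\text{otherwise.}\end{cases}$$

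If $\alpha_i\equiv1$, then $\nu_n=n$ and $\kappa_n=\eta_n=n^{-1}\sum_i(1+\zeta_i^2)^{-1}$.

**Theorem 1.** *Let $f$ be any density and $m$ any Borel function. There is a set $\mathcal X$, containing almost every point of $\{f>0\}$, with the following property. For $x,x_0\in\mathcal X$ there are a constant $C$ and positive numbers $b_M\to0$, depending only on $f,m,p,x,x_0$, such that for every disturbance satisfying (A) and all $n,M,u\ge1$,*

$$\min\{1,|\Delta_n(x,x_0)-\Delta(x,x_0)|\}\le C\left(\tau_nb_M+\frac1{\kappa_n}\sqrt{\frac{u\sqrt M}{\nu_n}}\right) \tag{6}$$

*with probability at least $1-Ce^{-u}$. If $m$ is $r$-smooth at $x$ and $x_0$, one can take $b_M=M^{-r/2}$.*

**Corollary 1.** *Assume (A), (B) and $\nu_n\to\infty$. Assume also that $\alpha_i\equiv1$ or $Em^2(X)<\infty$. Let $x,x_0\in\mathcal X$.*

*(i) If $M\to\infty$ and $M/\nu_n^2\to0$, then $\Delta_n(x,x_0)\to\Delta(x,x_0)$ in probability.*

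*(ii) If $m$ is $r$-smooth at $x$ and $x_0$, and $M\asymp\nu_n^{2/(2r+1)}$, then*

$$\Delta_n(x,x_0)-\Delta(x,x_0)=O\big(\nu_n^{-r/(2r+1)}\big)\quad\text{in probability.}$$

*(iii) If $\nu_n/\log n\to\infty$, then (i) and (ii) hold almost surely when $\nu_n$ is replaced in them by $\nu_n/\log n$.*

**Remark 1.** For a stationary disturbance satisfying (A), the rates are $n^{-r/(2r+1)}$ in probability and $(\log n/n)^{r/(2r+1)}$ almost surely. This covers Cauchy noise, discrete noise, non-integrable $\phi$ and non-summable impulse responses, provided that (2) converges. Of the moment, stability and smoothness hypotheses of the KSK theorem, only local smoothness of $m$ remains.

At a logarithmic cost, neither $r$ nor the frequency of small disturbances has to be known. We use the selection rule of (Lepski, 1990). Take $\alpha_i\equiv1$, write $\Delta_{n,M}$ for the estimate, and for $n\ge3$ set

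$$\hat\kappa_n=\frac1n\sum_{i=1}^n\frac1{1+Y_i^2},\qquad\hat\nu_n=\frac{n\hat\kappa_n^2}{\log^2n},\qquad s_M=\Big(\frac{\sqrt M}{\hat\nu_n}\Big)^{1/2}.$$

Let $\mathcal M=\{4^j:\ j\ge0,\ 2^j\le\max(1,\hat\nu_n)\}$. Let $\hat M$ be the least $M\in\mathcal M$ such that $|\Delta_{n,M}-\Delta_{n,M'}|\le s_{M'}$ for all $M'\ge M$ in $\mathcal M$.

**Corollary 2.** *Assume (A) and $Em^2(X)<\infty$, and let $m$ be $r$-smooth at $x,x_0\in\mathcal X$. Almost surely on the event $\{n\kappa_n^2/\log^2n\to\infty\}$,*

$$\Delta_{n,\hat M}(x,x_0)-\Delta(x,x_0)=O\Big(\big(n\kappa_n^2/\log^2n\big)^{-r/(2r+1)}\Big).$$

We next return to the estimate (4), with the hypotheses and the number of terms used by KSK.

**Theorem 2.** *In the standard setting assume (1), and let $N=\lfloor n^{2/(2r+1)}\rfloor$ and $\sigma^2=E\zeta_1^2$. For almost every $x$ with $f(x)>0$,*

$$n^{r/(2r+1)}\big(m_n(x)-m(x)\big)\to\mathcal N\Big(0,\frac{\sqrt2\,\sigma^2}{\pi f(x)}\Big)\quad\text{in distribution.}$$

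The lower bound below holds for one fixed nonlinearity and almost all pairs of points in an interval. It therefore matches the almost everywhere form of the upper bounds.

**Theorem 3.** *Let $X_i,\xi_i$ be independent standard normal variables and $\zeta_i=\xi_i/\alpha_i$. Then (A) and (B) hold. Let $r\ge1$ be an integer. Let $\mathcal C^r$ be the class of $r$ times continuously differentiable functions on $R$ vanishing outside $[0,1]$; every $m\in\mathcal C^r$ satisfies (1). Let $\tilde\Delta_n(x,x_0)$ be any estimates, jointly measurable in the data and $(x,x_0)$.*

*(i) If $\sum\alpha_i^2<\infty$, there is $m\in\mathcal C^r$ for which $\tilde\Delta_n$ fails to converge to $\Delta$ in probability on a set of pairs of positive measure.*

*(ii) If $\sum\alpha_i^2=\infty$ and $0<\delta_n\to0$, there is $m\in\mathcal C^r$ such that for almost all $(x,x_0)\in[0,1]^2$,*

$$\limsup_{n\to\infty}P\big\{|\tilde\Delta_n(x,x_0)-\Delta(x,x_0)|>\delta_n\nu_n^{-r/(2r+1)}\big\}=1.$$

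**Remark 2.** For $\alpha_i\equiv1$ the system in Theorem 3 belongs to the standard setting. An estimate of $m$ gives an estimate of $\Delta$ by subtraction, so no algorithm improves the rate of Theorem 2 under the hypotheses of KSK.

**Remark 3.** By Corollary 1 and Theorem 3, the condition $\sum\alpha_i^2=\infty$ is necessary and sufficient for almost everywhere identification under (A), (B) and $Em^2(X)<\infty$. If of order $n^{1-a}$ of the first $n$ disturbances are bounded, the rate is $n^{-(1-2a)r/(2r+1)}$ for $0\le a<1/2$ and $(\log n)^{-r/(2r+1)}$ for $a=1/2$. A count of order $\sqrt{n/\log n}$ still guarantees consistency, while $\sqrt n/\log n$ does not. The criterion thus differs from the fixed-sample condition $n\alpha^2\to\infty$ for linear regression.

## 4. PROOFS

The letters $c,C$ denote positive constants that do not depend on $n$, $M$, $u$, the weights or the disturbance. We use the following facts from (Szegő, 1975, Sections 5.5, 8.22 and 8.91):

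$$D_M(x,y)=\sqrt{\tfrac{M+1}2}\;\frac{h_{M+1}(x)h_M(y)-h_M(x)h_{M+1}(y)}{x-y}, \tag{7}$$

$$h_k'(x)+xh_k(x)=\sqrt{2k}\,h_{k-1}(x),\qquad \sup_y|h_k(y)|\le C(k+1)^{-1/12}, \tag{8}$$

and, uniformly on bounded intervals,

$$h_k(x)=\Big(\frac2{\pi^2k}\Big)^{1/4}\Big[\cos\big(\sqrt{2k+1}\,x-k\pi/2\big)+O(k^{-1/2})\Big]. \tag{9}$$

If $a>1$ and $x$ is a Lebesgue point of $v\in L_1$, then

$$\int\lambda(1+\lambda|y-x|)^{-a}\,|v(y)-v(x)|\,dy\to0\quad\text{as }\lambda\to\infty; \tag{10}$$

see (Stein and Weiss, 1971, Theorem I.1.25 and its proof).

### 4.1 The kernel

**Lemma 1.** *For fixed $x$ we have $D_M(x,x)/\lambda\to\sqrt2/\pi$. Moreover, for all $M\ge1$,*

$$|D_M(x,y)|\le C\lambda(1+\lambda|y-x|)^{-2/3}\quad\text{for all }y,$$

*and $D_M(x,y)\ge D_M(x,x)/2\ge c\lambda$ for $|y-x|\le c/\lambda$.*

*Proof.* By (9),

$$h_k^2(x)=\frac{1+(-1)^k\cos(2\sqrt{2k+1}\,x)}{\pi\sqrt{2k}}+O(1/k).$$

Two consecutive alternating terms add up to $O(1/k)$. Hence $D_M(x,x)=\sqrt{2M}/\pi+O(\log(M+1))$. Since $D_M(x,x)\ge h_0^2(x)>0$, we also get $D_M(x,x)\ge c\lambda$ for all $M$.

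For $|y-x|\le1$, (9) gives $|D_M(x,y)|\le C\lambda$, and (7) with (9) gives $|D_M(x,y)|\le C/|y-x|$. For $|y-x|>1$, (7)–(9) give

$$|D_M(x,y)|\le C\lambda^{1/3}/|y-x|\le C\lambda(\lambda|y-x|)^{-2/3}.$$

This proves the upper bound. By (8) and (9), $|h_k'|\le C(k+1)^{1/4}$ on bounded intervals. Thus $|\partial_yD_M(x,y)|\le C\lambda^2$ for $|y-x|\le1$, which gives the lower bound. ∎

Put $\omega(y)=\lambda(1+\lambda|y-x|)^{-2}$, so that $\int\omega=2$. Since $q$ is even and $2q/3\ge2p+3$, Lemma 1 yields

$$0\le K_x(y)\le C(1+\lambda|y-x|)^{-2p-3},\qquad K_x(y)\ge2^{-q}\ \text{ for }|y-x|\le c/\lambda. \tag{11}$$

In particular, all entries of $\lambda K_xU_x$ and $\lambda K_xU_xU_x^T$ are bounded in modulus by $C\omega$.

### 4.2 The random error

Write

$$\varepsilon=\sqrt{u\lambda/\nu_n},\qquad\varepsilon'=\varepsilon\nu_n/A_n.$$

Then $\varepsilon'\le\varepsilon$ and $\varepsilon'/\eta_n\le\varepsilon/\kappa_n$.

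**Lemma 2.** *Assume (A). Let $x$ be a Lebesgue point of $f$, let $\ell$ be a nonrandom function with $|\ell|\le C\omega$, and let $\psi$ be continuously differentiable with $|\psi|,|\psi'|\le2$. Put*

$$Z(\theta)=\sum_{i=1}^nw_i\Big[\ell(X_i)\psi(Y_i+\theta)-\int\ell(y)\psi(m(y)+\zeta_i+\theta)f(y)\,dy\Big].$$

*For every $R>0$ there is a constant $C_R$ such that, whenever $\varepsilon\le1$,*

$$P\Big\{\sup_{|\theta|\le R}|Z(\theta)|>C_R\varepsilon'\Big\}\le2e^{-u}.$$

*Proof.* Fix $\theta$ and denote the bracket by $d_i$. It is $\mathcal F_i$-measurable, and $E\{d_i|\mathcal F_{i-1}\}=0$ by (A). We have $\omega\le\lambda$, and $\int\omega f$ is bounded in $M$ by (10). Hence, for some $C_1\ge1$,

$$|d_i|\le C_1\lambda,\qquad E\{d_i^2|\mathcal F_{i-1}\}\le C_1\lambda.$$

Let $s=\varepsilon/(C_1\lambda)$, so that $|s\alpha_id_i|\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$ and conditioning successively, we obtain

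$$E\exp(\pm sA_nZ(\theta))\le\exp(s^2C_1\lambda\nu_n)\le e^u.$$

Since $sA_n=u/(C_1\varepsilon')$, it follows that $E\exp(u|Z(\theta)|/(C_1\varepsilon'))\le2e^u$. The same argument applies to $Z'(\theta)$.

Now

$$\sup_{|\theta|\le R}|Z(\theta)|\le|Z(0)|+\int_{-R}^R|Z'(\theta)|\,d\theta,$$

and the right side is an integral against a measure of mass $1+2R$. Jensen's inequality gives

$$E\exp\Big(\frac{u\sup_{|\theta|\le R}|Z(\theta)|}{(1+2R)C_1\varepsilon'}\Big)\le2e^u.$$

Markov's inequality proves the claim with $C_R=2(1+2R)C_1$. ∎

### 4.3 The calibration curve

Define the random function

$$H(t)=\sum_{i=1}^nw_i\arctan(t+\zeta_i).$$

We have $|\arctan^{(j)}(t)|\le(j-1)!/(1+t^2)$ for $j\ge1$, and

$$1+(s+t)^2\le2(1+s^2)(1+t^2). \tag{12}$$

Consequently, for $t$ in a fixed bounded interval,

$$H'(t)\ge c\eta_n,\qquad|H^{(j)}(t)|\le C\eta_n\quad(1\le j\le p+1). \tag{13}$$

Let $\chi(s)=|s|+s^2$ if $Em^2(X)<\infty$, and $\chi(s)=\min(1,|s|)$ otherwise. In both cases $\chi(m-t)f$ is integrable for every $t$. For $t$ in a fixed bounded interval and all real $s$,

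$$|H(t+s)-H(t)|\le C\eta_n\tau_n\chi(s). \tag{14}$$

If $Em^2(X)=\infty$ this is immediate, because $\eta_n\tau_n=1$. Otherwise it follows from (12) and

$$|\arctan(z+s)-\arctan z|\le C(|s|+s^2)/(1+z^2).$$

For $|s|\le\max(1,|z|/2)$ the last inequality follows from the mean value theorem. For larger $|s|$ we have $1+z^2\le5s^2$, and the left side is at most $\pi$.

Let $\mathcal X$ be the set of points $x$ with $f(x)>0$ that are Lebesgue points of $f$ and of $\chi(m-t)f$ for all rational $t$. It contains almost every point of $\{f>0\}$. For $x\in\mathcal X$,

$$\int\omega(y)\,\chi(m(y)-m(x))f(y)\,dy\to0\quad\text{as }M\to\infty. \tag{15}$$

Indeed, $\chi(s+s')\le2\chi(s)+2\chi(s')$. By (10), the upper limit in (15) is therefore at most $8\chi(m(x)-t)f(x)$ for every rational $t$. Now let $t\to m(x)$.

**Lemma 3.** *Assume (A), and let $x\in\mathcal X$ and $R>0$. There are positive constants $C,c_0,M_0$ and positive numbers $b_M\to0$ with the following property. If $M\ge M_0$ and $\varepsilon\le c_0$, then with probability at least $1-Ce^{-u}$ the matrix $G_n(x)$ is invertible and*

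$$\sup_{|\theta|\le R}|T_n(x,\theta)-H(m(x)+\theta)|\le C(\varepsilon'+\eta_n\tau_nb_M).$$

*If $m$ is $r$-smooth at $x$, one can take $b_M=M^{-r/2}$.*

*Proof.* We omit $x$ from the notation and put

$$G=\lambda\int KUU^Tf,\qquad\bar v(\theta)=\lambda\int K(y)U(y)H(m(y)+\theta)f(y)\,dy.$$

For a unit vector $a$, (11) gives

$$a^TGa\ge2^{-q}\int_{-c}^c\Big(\sum_{j=0}^pa_js^j\Big)^2f(x+s/\lambda)\,ds.$$

Since $x$ is a Lebesgue point of $f$, the integral converges uniformly in $a$ to $f(x)\int_{-c}^c(\sum a_js^j)^2ds$. The least eigenvalue of $G$ is therefore bounded away from zero for $M\ge M_0$.

Apply Lemma 2 to each entry, with $\psi\equiv1$ and with $\psi=\arctan$. With probability at least $1-Ce^{-u}$,

$$\|G_n-G\|+\sup_{|\theta|\le R}\|v_n(\theta)-\bar v(\theta)\|\le C\varepsilon'.$$

If $c_0$ is small enough, then also $\|G_n^{-1}\|\le C$. The rest of the argument is pathwise on this event.

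Fix $|\theta|\le R$. Let $Q=\gamma^TU$ be any polynomial with $Q(x)=H(m(x)+\theta)$ and $\|\gamma\|\le C$, and put $\rho(y)=H(m(y)+\theta)-Q(y)$. The first coordinate of $\gamma$ is $Q(x)$, and

$$v_n-G_n\gamma=(v_n-\bar v)+(G-G_n)\gamma+\lambda\int KU\rho f.$$

Hence

$$|T_n(x,\theta)-H(m(x)+\theta)|\le C\varepsilon'+CJ,\qquad J=\lambda\int K\|U\|\,|\rho|\,f. \tag{16}$$

In general take $Q$ constant. By (14) and (15), $J\le C\eta_n\tau_nb_M$ for a nonrandom positive sequence $b_M\to0$.

Suppose now that $|m(y)-P(y)|\le C|y-x|^r$ for $|y-x|\le d_0$, where $0<d_0\le1$. Let $Q$ be the Taylor polynomial of degree $p$ at $x$ of the function $y\mapsto H(P(y)+\theta)$. By (13) and the chain rule, the derivatives of this function of orders $1,\dots,p+1$ are bounded by $C\eta_n$ on $|y-x|\le1$. In particular $\|\gamma\|\le C$, because $|H|\le\pi/2$ and $\lambda\ge1$.

For $|y-x|\le d_0$ we get

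$$|\rho(y)|\le C\eta_n\big(|y-x|^r+|y-x|^{p+1}\big)\le C\eta_n|y-x|^r.$$

By (11) and $r\le p+1$, we have $\lambda K\|U\|\,|y-x|^r\le C\lambda^{-r}\omega(y)$. This region contributes at most $C\eta_n\lambda^{-r}$ to $J$.

For $|y-x|>d_0$, (14) and the bounds on the Taylor coefficients give

$$|\rho(y)|\le C\eta_n\tau_n\chi(m(y)-m(x))+C\eta_n(1+|y-x|)^p.$$

Here $\lambda K\|U\|(1+|y-x|)^p\le C\lambda^{-p-2}$ by (11). This region contributes at most $C\eta_n\tau_n\lambda^{-p-2}$.

Since $\tau_n\ge1$, we conclude that $J\le C\eta_n\tau_n\lambda^{-r}$ uniformly in $|\theta|\le R$. Together with (16), this proves the lemma. ∎

### 4.4 Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* Write $\Delta=\Delta(x,x_0)$ and $R=|\Delta|+1$. Apply Lemma 3 at $x$ and at $x_0$, with common constants and a common sequence $b_M$. If $M<M_0$ or $\varepsilon>c_0$, then (6) is trivial for large $C$, because $\tau_n\ge1$ and $\kappa_n\le1$.

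Otherwise put

$$F(\theta)=T_n(x_0,\theta)-T_n(x,0),\qquad F_0(\theta)=H(m(x_0)+\theta)-H(m(x_0)+\Delta).$$

With probability at least $1-Ce^{-u}$,

$$\sup_{|\theta|\le R}|F(\theta)-F_0(\theta)|\le e_n:=C(\varepsilon'+\eta_n\tau_nb_M).$$

By (13), on $[-R,R]$ the function $F_0$ has the sign of $\theta-\Delta$ and satisfies $|F_0(\theta)|\ge c\eta_n|\theta-\Delta|$. Let

$$\delta=\frac{2e_n}{c\eta_n}\le C\Big(\frac{\varepsilon}{\kappa_n}+\tau_nb_M\Big).$$

If $\delta>1$, then (6) holds trivially. If $\delta\le1$, then $F(\Delta-\delta)<0<F(\Delta+\delta)$, so the continuous function $F$ has a zero in $[-R,R]$. Its zero of smallest modulus therefore lies in $[-R,R]$. Every zero in that interval satisfies $c\eta_n|\theta-\Delta|\le e_n$. Hence $|\Delta_n-\Delta|\le\delta$. ∎

*Proof of Corollary 1.* Let $V_k=\sum_{i\le k}(1+\zeta_i^2)^{-1}$. All terms are positive, so (B) gives a random $\varrho>0$ with $V_k\ge\varrho A_k$ for every $k$. Summation by parts yields

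$$A_n\eta_n=\alpha_nV_n+\sum_{k<n}(\alpha_k-\alpha_{k+1})V_k\ge\varrho\,\nu_n.$$

Thus $\inf_n\kappa_n>0$ almost surely. Under either additional assumption, $\tau_n\le1/\kappa_n$. Parts (i) and (ii) follow from (6) with $u$ fixed and arbitrarily large. For (iii), take $u=2\log n$ and apply the Borel–Cantelli lemma. ∎

*Proof of Corollary 2.* By (12), (A) and $Em^2(X)<\infty$,

$$\frac c{1+\zeta_i^2}\le E\Big\{\frac1{1+Y_i^2}\,\Big|\,\mathcal F_{i-1}\Big\}\le\frac C{1+\zeta_i^2}.$$

By Azuma's inequality and the Borel–Cantelli lemma, $\hat\kappa_n$ differs from the average of these conditional expectations by $O(\sqrt{\log n/n})$ almost surely. On the stated event, therefore, $\hat\kappa_n\asymp\kappa_n$ and $\hat\nu_n\to\infty$.

Apply (6) with $u=2\log n$ to all $M=4^j\le n^2$; these values include $\mathcal M$. The failure probabilities are summable in $n$. Hence, eventually, for every $M\in\mathcal M$,

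$$\min\{1,|\Delta_{n,M}-\Delta|\}\le CM^{-r/2}+s_M/4.$$

Let $M^*$ be the least power of 4 with $CM^{-r/2}\le s_M/4$. Then $\sqrt{M^*}\asymp\hat\nu_n^{1/(2r+1)}$, so $M^*\in\mathcal M$ eventually. For $M\ge M^*$ in $\mathcal M$ we have $s_M\le1$, and thus $|\Delta_{n,M}-\Delta|\le s_M/2$. It follows that $\hat M\le M^*$ and

$$|\Delta_{n,\hat M}-\Delta|\le\tfrac32s_{M^*}=O\big(\hat\nu_n^{-r/(2r+1)}\big).\qquad∎$$

### 4.5 Proof of Theorem 2

Write $S_Nv(x)=\int D_N(x,y)v(y)\,dy$. For every $v\in L_2$ we have $S_Nv\to v$ almost everywhere. This is Carleson's theorem transferred to Hermite series (Muckenhoupt, 1970).

Let $v=\sum a_kh_k$ be $f$ or $g$. By (8), the coefficient of $(x-d/dx)^rv$ at $h_{k+r}$ is $(2^r(k+1)\cdots(k+r))^{1/2}a_k$. So (1) implies $\sum k^ra_k^2<\infty$. For almost every $x$, the tails $R_k=\sum_{j\ge k}j^{r/2}a_jh_j(x)$ therefore exist and tend to zero. Summation by parts gives, almost everywhere,

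$$|v(x)-S_Nv(x)|=\Big|\sum_{k>N}k^{-r/2}(R_k-R_{k+1})\Big|\le2N^{-r/2}\sup_{k>N}|R_k|=o(N^{-r/2}). \tag{17}$$

Now let $\lambda=\sqrt N$. Since $\int D_N^2(x,y)\,dy=D_N(x,x)$, Lemma 1 and (10) with $a=4/3$ show that at every Lebesgue point $x$ of a function $v\in L_1$,

$$\lambda^{-1}\int D_N^2(x,y)v(y)\,dy\to\frac{\sqrt2}\pi\,v(x). \tag{18}$$

Fix $x$ with $f(x)>0$ that satisfies (17) for $f$ and $g$ and is a Lebesgue point of $f$, $mf$ and $m^2f$. Put $\Gamma_i=D_N(x,X_i)$. Then

$$E\Gamma_1\to f(x),\qquad \lambda^{-1}\operatorname{var}\Gamma_1\to\sqrt2f(x)/\pi,$$

so $n^{-1}\sum\Gamma_i\to f(x)$ in probability. The product of $n^{-1}\sum\Gamma_i$ and $m_n(x)-m(x)$ equals

$$\frac1n\sum_i\Gamma_i\big(m(X_i)-m(x)\big)+\frac{E\Gamma_1}n\sum_i\zeta_i+\frac1n\sum_i(\Gamma_i-E\Gamma_1)\zeta_i. \tag{19}$$

Note that $\sqrt{\lambda/n}\sim N^{-r/2}\sim n^{-r/(2r+1)}$.

The first term in (19) has mean $S_Ng(x)-m(x)S_Nf(x)=o(N^{-r/2})$ by (17). Its variance is $o(\lambda/n)$, as we see by expanding $(m(y)-m(x))^2$ and using (18). The second term is $O_P(n^{-1/2})$ by Minkowski's inequality and $\sum|k_j|<\infty$. Both are negligible.

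For the third term, the variables $(\Gamma_i-E\Gamma_1)\zeta_i/\sqrt{n\lambda}$ are martingale differences with respect to $\mathcal F_i$. By the ergodic theorem, their conditional variances add up to

$$\frac{\operatorname{var}\Gamma_1}\lambda\cdot\frac1n\sum_i\zeta_i^2\to\frac{\sqrt2}\pi f(x)\sigma^2.$$

Since $|\Gamma_i-E\Gamma_1|\le C\lambda$ and $\Gamma_i$ is independent of $\zeta_i$, the Lindeberg sum at level $t>0$ is at most

$$C\,E\Big[\zeta_1^2\,\mathbf 1\big\{|\zeta_1|>ct\sqrt{n/\lambda}\big\}\Big]\to0.$$

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and Slutsky's lemma complete the proof. ∎

### 4.6 Proof of Theorem 3

Condition (A) is clear, and so is (B) when $\sum\alpha_i<\infty$. Otherwise, the events $\{|\zeta_i|\le1\}$ are independent and have probabilities at least $c\alpha_i$. The number of them occurring up to time $n$ is almost surely asymptotic to its mean, and (B) follows.

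The Kullback–Leibler divergence between the laws of $n$ observations under $m$ and $\bar m$ is $\frac12\nu_n\int(m-\bar m)^2f$. By Pinsker's inequality and $f\le1$, their total variation distance is at most

$$\frac12\Big(\nu_n\int(m-\bar m)^2\Big)^{1/2}. \tag{20}$$

Let $B(s)=\exp(-1/(s(1-s)))$ on $(0,1)$ and $B=0$ elsewhere.

(i) Compare $m=0$ with $\bar m=aB$. For small $a>0$, (20) is at most $1/2$ for every $n$. At a pair with $B(x)\ne B(x_0)$, consistency under both functions would give tests whose two error probabilities tend to zero, which is impossible. Almost all pairs in $[0,1]^2$ are of this kind.

(ii) We use a random multiscale function, as in the individual lower bounds of (Antos et al., 2000). Choose $n_1<n_2<\dots$ with $\delta_{n_j}\le4^{-j}$ and $\nu_{n_j}\ge1$. Put

$$L_j=\big\lceil\nu_{n_j}^{1/(2r+1)}\big\rceil,\qquad t_j=\delta_{n_j}\nu_{n_j}^{-r/(2r+1)}\le2^r4^{-j}L_j^{-r}.$$

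For independent $z_{jl}$, uniform on $[0,1]$, let

$$m_z(y)=\sum_{j\ge1}2^{-j}L_j^{-r}\sum_{l=0}^{L_j-1}z_{jl}B(L_jy-l).$$

The series and its first $r$ derivatives converge uniformly, so $m_z\in\mathcal C^r$. Let $\Pi_j(z,x,x_0)$ be the probability under $m_z$ that $|\tilde\Delta_{n_j}-\Delta|\le t_j$.

Suppose that $x\in(l/L_j,(l+1)/L_j)$ and that $x_0$ is outside this interval. Fix all coordinates of $z$ except $s=z_{jl}$, and let $P_s$ be the law of the first $n_j$ observations. Then

$$\Delta=\Delta^0+sd,\qquad d=2^{-j}L_j^{-r}B(L_jx-l),$$

where $\Delta^0$ does not depend on $s$. By (20), $P_s$ is within $2^{-j}$ of $P_0$ in total variation. Therefore

$$\int_0^1\Pi_j\,ds\le2^{-j}+E_0\int_0^1\mathbf 1\{|\tilde\Delta_{n_j}-\Delta^0-sd|\le t_j\}\,ds\le2^{-j}+\min\{1,2t_j/d\}.$$

The pairs lying in a common interval have measure $1/L_j$. Averaging over $z$ and $(x,x_0)\in[0,1]^2$, we obtain

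$$\int\Pi_j\le\frac1{L_j}+2^{-j}+\int_0^1\min\Big\{1,\frac{2^{r+1-j}}{B(s)}\Big\}\,ds\to0.$$

By Fatou's lemma, $\liminf_j\Pi_j=0$ for almost every $(z,x,x_0)$. By Fubini's theorem, there is a $z$ for which this holds at almost every pair. The function $m_z$ has the required property. ∎

## 5. COMMENTS AND CONCLUSIONS

Under the hypotheses of KSK, the Hermite series estimate converges almost everywhere at the rate $n^{-r/(2r+1)}$, and no algorithm has a faster rate for all such systems. After localization, saturation and calibration, the same rate holds for the increments of an $r$-smooth $m$ under every input density and every stationary non-anticipating disturbance. For square integrable nonlinearities and disturbances satisfying (A) and (B), the sums $\sum_{i\le n}\alpha_i^2$ decide both whether identification is possible and how fast it can be.

The input was assumed throughout to be scalar and i.i.d. with a density, and the constants depend on the points of estimation. The exact rate in Corollary 1 uses knowledge of $r$ and of the sequence $\alpha_i$. The data-driven rule needs only an upper bound on $r$, but it loses a logarithmic factor, which we do not claim to be the smallest possible. Estimation of the linear subsystem under such disturbances was not considered.

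## REFERENCES

Antos, A., L. Györfi and M. Kohler (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* **83**, 91–100.

d'Orsi, T., G. Novikov and D. Steurer (2021). Consistent regression when oblivious outliers overwhelm. *Proc. Int. Conf. Machine Learning*. arXiv:2009.14774.

Efromovich, S. (1999). How to overcome the curse of long-memory errors. *IEEE Trans. Inform. Theory* **45**, 1735–1741.

Goldenshluger, A. and B. Polyak (1993). Estimation of regression parameters with arbitrary noise. *Math. Methods Statist.* **2**, 18–29.

Granichin, O. (2004). Linear regression and filtering under nonstandard assumptions (arbitrary noise). *IEEE Trans. Automat. Contr.* **49**(10).

Greblicki, W. (1989). Non-parametric orthogonal series identification of Hammerstein systems. *Int. J. Syst. Science* **20**, 2355–2367.

Greblicki, W. and M. Pawlak (1985). Pointwise consistency of the Hermite series density estimate. *Statist. Probab. Lett.* **3**, 65–69.

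Greblicki, W. and M. Pawlak (1986). Identification of discrete Hammerstein systems using kernel regression estimates. *IEEE Trans. Automat. Contr.* **31**, 74–77.

Greblicki, W. and M. Pawlak (2008). *Nonparametric System Identification.* Cambridge University Press.

Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Kim, J. and J. Lavaei (2026). Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes. arXiv:2603.27586.

Kong, E., O. Linton and Y. Xia (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* **26**, 1529–1564.

Krzyżak, A. (1989). Identification of discrete Hammerstein systems by the Fourier series regression estimate. *Int. J. Syst. Science* **20**, 1729–1744.

Krzyżak, A., J. Z. Sąsiadek and B. Kégl (KSK). On the Hermite series approach to nonparametric identification of Hammerstein systems.

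Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Liebscher, E. (1990). Hermite series estimators for probability densities. *Metrika* **37**, 321–343.

Mhaskar, H. N. (2016). Local approximation using Hermite functions. arXiv:1608.01959.

Mu, B., H.-F. Chen, L. Y. Wang, G. Yin and W. X. Zheng (2017). Recursive identification of Hammerstein systems: convergence rate and asymptotic normality. *IEEE Trans. Automat. Contr.* **62**, 3277–3292.

Muckenhoupt, B. (1970). Equiconvergence and almost everywhere convergence of Hermite and Laguerre series. *SIAM J. Math. Anal.* **1**, 295–321.

Peng, L. and Q. Yao (2004). Nonparametric regression under dependent errors with infinite variance. *Ann. Inst. Statist. Math.* **56**, 73–86.

Stein, E. M. and G. Weiss (1971). *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton University Press.

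Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* **8**, 1348–1360.

Szegő, G. (1975). *Orthogonal Polynomials.* 4th ed. American Mathematical Society.

Tsybakov, A. B. (1986). Robust reconstruction of functions by the local-approximation method. *Problems Inform. Transmission* **22**, 133–146.
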